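# The Price of Invariance: Optimal Linear Convergence Rates of Selection-Based Algorithms under Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evolution strategy that handles constraints with an augmented Lagrangian is no longer invariant to strictly increasing transformations. We show that the best convergence rate requires this loss, and we compute exactly what keeping the invariance costs. We consider $n$ variables, $m$ active constraints with $1\le m<n$, and algorithms whose sampling depends on the problem only through one of $K$ selection outcomes per iteration, such as a ranking. Suppose that the algorithm is invariant to separate strictly increasing transformations of $k$ of the $m+1$ functions. Then, on almost every strictly convex quadratic problem with independent active linear constraints and positive multipliers, its convergence rate is at most
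$$\frac{\ln K}{n+\ell(n-\ell)},\qquad \ell=\min\{k,\,m,\,n-m\}.$$
A deterministic algorithm with these invariances and $K$ candidates per iteration attains this rate on every $C^3$ problem with a well-separated, nondegenerate optimum at which all constraints are active. Affine invariance is therefore free, full invariance in the objective costs a factor $2-1/n$, and full invariance in all functions costs a factor $1+m(n-m)/n$.

*Keywords:* Constrained optimization, evolution strategies, invariance, augmented Lagrangian, linear convergence, lower bounds

## 1. Introduction

Evolution strategies (ESs), such as CMA-ES [13], update a sampling distribution from the ranking of a few candidate solutions. Without constraints, they behave identically on $f$ and on $c\circ f$ for every strictly increasing $c$. This invariance is a main reason for their robustness.

Linear convergence of ESs has been proved on increasingly large classes of unconstrained problems [4, 22, 12]. Its speed is limited. An algorithm that receives one of $K$ outcomes per iteration has a convergence rate of at most $(\ln K)/n$ in dimension $n$ [21].

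Here we consider the constrained problem
$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$
Atamna, Auger and Hansen [3] study ESs that rank candidates by an adaptive augmented Lagrangian. They observe that this destroys invariance to strictly increasing transformations. They propose to retain invariance to increasing affine transformations of $f$ and to scaling of the constraints, and they connect this property with linear convergence. Their work raises a question about all constraint handling methods: must invariance be given up in order to converge fast, and if so, how much of it?

We answer this question for algorithms whose sampling is driven by $K$ selection outcomes per iteration, on nondegenerate problems with $1\le m<n$ constraints, all active. If full invariance is required in $k$ of the functions $f,g_1,\dots,g_m$, the optimal rate is $(\ln K)/D_k$, where
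$$D_k=n+\ell(n-\ell),\qquad \ell=\min\{k,m,n-m\}. \tag{2}$$

| Invariance required | Optimal rate |
|---|---|
| affine maps of $f$, scaling of each $g_i$ | $\ln K/n$ |
| in addition, all increasing maps of $f$ | $\ln K/(2n-1)$ |
| all increasing maps of $f$ and (preserving signs) of each $g_i$ | $\ln K/(n+m(n-m))$ |

The speed limit holds on almost every linearly constrained quadratic problem of this kind, even when $f$ is a translated sphere function. It allows randomization, unlimited memory and arbitrary sampling distributions. With $m=n/2$, for example, CMA-ES driven by any fully invariant ranking of $\lambda$ candidates has rate $O(\ln\lambda/n^2)$ per evaluation, whereas order $1/n$ is attainable with augmented Lagrangian comparisons. The algorithms that attain (2) use $K$ candidates per iteration. They serve to prove optimality and are not proposed for practical use.

Section 2 reviews earlier work. Section 3 defines the algorithms and Section 4 the invariance properties. Section 5 states the results on convergence rates, and Section 6 discusses them. Proofs are in Appendix A, and the geometric facts they use are in Appendix B.

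### Notations

We write $g_0=f$, $g=(g_1,\dots,g_m)^\top$, $d=n-m$ and $y^+=\max(y,0)$. Throughout, $1\le m<n$ and $K\ge2$. Gradients are column vectors and $e_i$ is the $i$th coordinate vector. The Euclidean norm is $\|\cdot\|$. The volume of a set $S$ in its ambient space is $|S|$.

## 2. Constraint Handling and Speed Limits: Overview and Related Work

The augmented Lagrangian (AL) analyzed in [3] is
$$h(x,\gamma,\omega)=f(x)+\sum_{i=1}^m\Big(\gamma_ig_i(x)+\tfrac12\omega_ig_i(x)^2\Big). \tag{3}$$
Arnold and Porter [2] adapted $\gamma$ and $\omega$ within a $(1+1)$-ES. In [3], linear convergence of a population version is derived from the assumed stability of a Markov chain. Dufossé and Hansen [8] study the combination with CMA-ES empirically.

Other methods avoid adding values of different functions. Examples are the death penalty, resampling, and sums of ranks computed function by function [10]. Feasibility rules [7] use only comparisons of $f$, but add the constraint violations. Sakamoto and Akimoto [19] make invariance in every function a design goal. They assume explicit constraints and repair candidates, which lies outside our black-box setting.

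The bound $(\ln K)/n$ is due to Teytaud and Gelly [21], and is essentially the case $k=0$ of Theorem 1. Fournier and Teytaud [9] refined such bounds by counting sign patterns, an idea that we also use. These arguments count the possible positions of the optimum and do not detect the constraints.

Quadratic or nearly quadratic query bounds were recently proved for bitwise separation oracles [5], exact function values [15] and membership oracles [24]. They concern a specified oracle and the worst case over general convex bodies or functions. Our bound concerns every selection rule with a given invariance. It holds on almost every problem of a simple family and has the exact constant.

Our proof decomposes the parameter space into product sets, as is standard in communication complexity [16, 25] and in the theory of message spaces [17]. Volume estimates with one uncertainty set per row of a matrix appear in [15]. The matching algorithm borrows quantization in shrinking ranges [23] and the estimation of gradient directions from comparisons [14].

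## 3. Algorithmic Framework

### 3.1. Samplers and Selection Rules

In [3, Section 3.1], the constraint handler sees function values, while the sampling distribution is updated from a permutation only. We keep this separation and let both parts be arbitrary.

**Definition 1.** A *$(\lambda,K)$-algorithm* has a random seed $U$, independent of the problem, and two measurable components.

- The *sampler* computes an estimate $X_t\in\mathbb R^n$ and candidates $X_{t+1}^1,\dots,X_{t+1}^\lambda$ from $U$ and the messages $\varsigma_1,\dots,\varsigma_t$.
- The *selection rule* computes the message $\varsigma_{t+1}\in\{1,\dots,K\}$ from $U$ and the values of $g_0,\dots,g_m$ at all candidates generated so far.

The rule can reconstruct all earlier messages and candidates. The following property is immediate by induction.

**(L)** Suppose that the first $t$ iterations of a run evaluate the set $Q$. With the same seed, every problem with the same values on $Q$ produces the same first $t$ messages.

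### 3.2. Examples

An ES, with or without covariance adaptation, that is updated from a ranking of $\lambda$ candidates has $K=\lambda!$. Elitism is covered by listing the parents among the candidates. Resampling is covered by counting each trial as an iteration.

The algorithms of [3] are $(\lambda+1,\lambda!)$-algorithms. The additional candidate is the mean, and $\gamma_t,\omega_t$ are internal variables of the selection rule.

## 4. Invariance of Selection Rules

### 4.1. Ordinal and Affine Invariance

**Definition 2.** An algorithm is *$c$-invariant in $g_i$* if, for every seed and all functions $g_0,\dots,g_m$, replacing $g_i$ by $c\circ g_i$ leaves the messages unchanged.

- It is *ordinal in $g_i$* if this holds for all strictly increasing $c:\mathbb R\to\mathbb R$, with $c(0)=0$ when $i\ge1$.
- It is *affine-invariant* if this holds for $c(y)=\alpha y+a$ in $f$ and for $c(y)=\alpha y$ in each constraint, for all $\alpha>0$ and $a\in\mathbb R$.

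This is the unconditional invariance that ESs have without constraints. Definition 1 of [3] also permits a change of the initial state. For arbitrary $c$ that notion would be too weak, since the state could store $c$.

The death penalty, resampling, rank sums, Pareto ranking of $(f,g_1^+,\dots,g_m^+)$, and feasibility rules that count violated constraints are ordinal in all $m+1$ functions.

### 4.2. Beyond Affine Transformations

For the objective, no smooth transformation can be added to the affine ones without adding all of them.

**Proposition 1.** *Let an affine-invariant algorithm be $c$-invariant in $f$ for one non-affine $C^1$ function $c:\mathbb R\to\mathbb R$ with $c'>0$. Then it is ordinal in $f$.*

This auxiliary fact is in the spirit of classical results on transitive groups in dimension one; see [11] for the circle. Appendix A.1 gives a direct proof.

## 5. Invariance and the Optimal Convergence Rate

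We call problem (1) *regular* if it has a global minimizer $x_{\rm opt}$ with the following properties.

**A1** The functions are $C^3$ near $x_{\rm opt}$. All constraints are active there, their gradients are linearly independent, and their Lagrange multipliers $\gamma_i^*$ are positive.

**A2** With $\gamma_0^*=1$, the matrix $L=\sum_{i=0}^m\gamma_i^*\nabla^2g_i(x_{\rm opt})$ is positive definite on the tangent space $\{v:\nabla g_i(x_{\rm opt})^\top v=0,\ 1\le i\le m\}$.

**A3** Every feasible sequence along which $f$ tends to $f(x_{\rm opt})$ converges to $x_{\rm opt}$.

We say that the *rate* of a run is at most $r$ if the upper limit of $-\frac1t\ln\|X_t-x_{\rm opt}\|$ is at most $r$. It is at least $r$ if the lower limit is at least $r$.

### 5.1. The Speed Limit

Fix a symmetric positive definite matrix $H$, which the algorithm may know, and let
$$f(x)=\tfrac12x^\top Hx+a_0^\top x,\qquad g_i(x)=a_i^\top x+b_i. \tag{4}$$
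The parameter $\theta\in\mathbb R^p$, $p=n+m(n+1)$, consists of the *blocks* $\theta_0=a_0$ and $\theta_i=(a_i,b_i)$. Let $\Theta$ be the open set of parameters for which A1 holds. All these problems are regular.

**Theorem 1.** *Consider a $(\lambda,K)$-algorithm that is ordinal in $k$ of the functions $g_0,\dots,g_m$.*

*(i) For Lebesgue-almost every $\theta\in\Theta$, its rate is almost surely at most $(\ln K)/D_k$.*

*(ii) Let $H$ be the identity. Draw the blocks independently and uniformly from the balls of radius $1/(100n)$ centered at $a_0=-(e_1+\dots+e_m)$ and $(a_i,b_i)=(e_i,0)$. If $t\ge1$, $0<\varepsilon\le1$ and $\Pr(\|X_t-x_{\rm opt}\|\le\varepsilon)\ge1/2$, then*
$$t\ln K\ \ge\ D_k\ln(1/\varepsilon)-C\,mn\ln(n\lambda t),$$
*where $C$ is an absolute constant.*

By (ii), when $m=n/2$ and $\lambda$ is polynomial in $n$, a fully ordinal algorithm needs $t\ln K=\Omega(n^2\ln(1/\varepsilon))$ as soon as $\varepsilon$ is below a fixed negative power of $n$.

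The idea of the proof is as follows. At the optimum, the $m+1$ gradients are linearly dependent. Comparisons confine the parameters of each ordinal function to a convex set, separately from the other functions. For the dependence to hold approximately throughout a product of such sets, all of them must lie close to a common subspace. The messages must then encode such a subspace as well as the optimum. The term $\ell(n-\ell)$ in (2) is the dimension of the set of $\ell$-dimensional subspaces of $\mathbb R^n$. The proof is in Appendix A.2.

### 5.2. Attaining the Limit

**Theorem 2.** *Let $I\subseteq\{0,\dots,m\}$ have $k$ elements. There is a deterministic, affine-invariant $(K,K)$-algorithm, ordinal in $g_i$ for all $i\in I$, such that on every regular problem*
$$\|X_t-x_{\rm opt}\|\le K^{-t/D_k+O(\sqrt t)}.$$
*The algorithm depends only on $n,m,I,K$. The implied constant may depend on the problem.*

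Neither convexity nor a good starting point is needed. By Theorem 1, this algorithm has rate exactly $(\ln K)/D_k$ for almost every $\theta\in\Theta$. It applies a quantized Newton method to a system whose $D_k$ unknowns describe a point and a subspace (Appendices A.3 and A.4).

Together with Proposition 1, the two theorems show that the invariance in $f$ proposed in [3] cannot be smoothly enlarged for free.

**Corollary 1.** *An affine-invariant $(K,K)$-algorithm can have rate at least $(\ln K)/n$ on all regular problems. If an affine-invariant $(\lambda,K)$-algorithm is also invariant in $f$ to one non-affine $C^1$ map with positive derivative, its rate is almost surely at most $(\ln K)/(2n-1)$ for almost every $\theta\in\Theta$.*

The next result gives two concrete ways to avoid the quadratic slowdown. One gives up invariance, and the other gives up the single ranking.

**Proposition 2.** *There are deterministic algorithms with $\lambda=2$ and the following properties.*

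*(a) We have $K=2$, and the rate is at least $(\ln2)/(n+m)$ on every regular problem. Each message is a feasibility test of one constraint, a comparison of two values of $f$, or a comparison of two values of $h(\cdot,\gamma,\omega)$. Here $\omega$ is fixed and $\gamma$ is computed from earlier messages.*

*(b) We have $K=2^m$, the algorithm is ordinal in all functions, and its rate is at least $1/(4(n-m+1))$ on every regular problem.*

The proof is in Appendix A.5. By Theorem 1, the rate in (b) is optimal up to a factor $4\ln2$.

### 5.3. More General Rules

Some rules compare values of different constraints, so they are not ordinal in any single constraint. A similar limit holds for them.

Call a rule *$s$-sparse* if $\varsigma_t$ is determined by the seed, the earlier messages, and the signs of some affine combinations of observed values, subject to three conditions:

- each combination involves at most $s$ of the functions;
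- its coefficients depend only on the seed and the earlier messages;
- the number of combinations is bounded by a fixed polynomial in $t$.

**Theorem 3.** *For almost every $\theta\in\Theta$, a $(\lambda,K)$-algorithm with an $s$-sparse rule almost surely has rate at most $s\ln K/(n+m(n-m))$.*

The proof is in Appendix A.6. Feasibility rules based on $\max_i g_i^+$ are 2-sparse. Ranking by the penalty function $f+\rho_t\max_ig_i^+$ is 3-sparse if $\rho_t$ depends only on the seed and earlier messages.

Feasibility rules based on $\sum_ig_i^+$ are ordinal in $f$, so Theorem 1 applies with $k=1$. If such an algorithm must meet the hypothesis of Theorem 1(ii) under every positive rescaling of the individual constraints, the conclusion holds with $D_{m+1}$. Indeed, multiply $g_i$ by $\beta^i$. For fixed $U,\theta,t$ and small $\beta>0$, the first $t$ messages agree with those obtained by comparing $(g_1^+,\dots,g_m^+)$ lexicographically. That rule is ordinal in all functions, and by dominated convergence it also succeeds with probability at least $1/2$.

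## 6. Discussion

When both $m$ and $n-m$ are proportional to $n$, three properties are incompatible: ordinal invariance in all functions, sampling driven by a single ranking of a bounded population, and a rate of order $1/n$. Theorem 2 and Proposition 2 show that any two can be combined. AL methods give up the first property. Methods that adapt the distribution from separate signals for each constraint, such as [1], give up the second.

The results have several limits.

- They do not establish the stability of the Markov chain in [3].
- They assume positive multipliers, whereas some multipliers vanish in the experiments of [3].
- The exact constant is attained with $\lambda=K$. For full rankings of $\lambda\ge3$ candidates, we prove only the speed limit.
- For the sum of violations at a fixed scaling, we do not know whether a slowdown of order $m(n-m)/n$ is unavoidable.

## Appendix A. Proofs

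### A.1. Proof of Proposition 1

Fix a seed, a problem and $t$. Let $Q$ be the set evaluated in the first $t$ iterations, and let $y_1<\dots<y_N$ be the values of $f$ on $Q$. For $w$ in the connected set $Y=\{w_1<\dots<w_N\}$, let $f_w$ be any function equal to $w_l$ at the points of $Q$ where $f=y_l$.

Call $w$ *admissible* if $(f_w,g)$ produces the same first $t$ messages as $(f,g)$. By (L), this does not depend on the choice of $f_w$. The vector $y$ is admissible, and it suffices to show that every $w\in Y$ is. We show that admissibility is locally constant.

Let $\varphi(y)=c(\alpha y+a)$ with $\alpha>0$, acting entrywise. By invariance, $w$ is admissible if and only if $\varphi(w)$ is. The same holds for increasing affine maps. Hence both admissibility and non-admissibility are preserved, for small $|\tau|$, by the $C^1$ local flows
$$w\mapsto\varphi^{-1}(\varphi(w)+\tau),\qquad w\mapsto\varphi^{-1}(e^\tau\varphi(w)).$$
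Their velocities at $\tau=0$ are $\alpha^{-1}(\xi(\alpha w_l+a))_{l\le N}$, with $\xi=1/c'$ and $\xi=c/c'$ respectively. If these vectors span $\mathbb R^N$ as $\alpha$ and $a$ vary, compose $N$ flows with independent velocities. By the inverse function theorem, the compositions cover a neighborhood of $w$, as required.

Otherwise there is $\mu\ne0$ such that $\sum_l\mu_l\xi(\alpha w_l+a)=0$ for all $\alpha>0$, all $a$ and both $\xi$. By the Vandermonde determinant, $\sum_l\mu_lw_l^r\neq0$ for some $r<N$. Convolve the identity in $a$ with a smooth compactly supported kernel, differentiate $r$ times in $\alpha$, and let $\alpha\to0$. This shows that the $r$th derivative of every such smoothing of $\xi$ vanishes.

Thus $1/c'$ and $c/c'$ are polynomials, and $c$ is rational. The polynomial $1/c'$ is positive and nonconstant, so its degree is at least two, and $c$ is bounded. A bounded rational function has equal limits at $\pm\infty$. This contradicts strict monotonicity. ∎

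### A.2. Proof of Theorem 1

Since $D_{m+1}=D_m$, we may assume $k\le m$. Let $I$ be the set of the $k$ ordinal indices.

For $\kappa\ge2n$, a *$\kappa$-box* is a product $\Theta_0\subset\Theta$ of open balls of radius $1/\kappa$, one per block, on which
$$\|H\|\le\kappa,\qquad\|\nabla g_i(x_{\rm opt})\|\le\kappa,\qquad1/\kappa\le\gamma_i^*\le\kappa\qquad(0\le i\le m).$$
We have $\kappa^{-2p}\le|\Theta_0|\le1$. Every point of $\Theta$ is the center of a $\kappa$-box for large $\kappa$, so countably many boxes cover $\Theta$. Fix one. We write $A\lesssim B$ if $A\le\kappa^{Cp}B$ for an absolute constant $C$.

**Lemma 1.** *Let $R=\big(\prod_{i\in I}S_i\big)\times S\subset\Theta_0$, where $S_i$ is a convex set in block $i$ and $S$ is a measurable set in the remaining blocks. Let $x\in\mathbb R^n$, $\varepsilon,\delta\in(0,1]$ and $G=\{\theta\in\Theta_0:\|x_{\rm opt}(\theta)-x\|\le\varepsilon\}$. Then, for an absolute constant $C$,*
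$$|R\cap G|\le k\delta|R|+\kappa^{Cp}(\varepsilon/\delta)^{D_k}.$$

*Proof.* Put $\rho=\kappa^6\varepsilon/\delta$. We may assume $|R\cap G|>0$. Since $D_k\le p$, we may also assume $\rho\le1$.

Use the coordinates $u_i=\nabla g_i(x)$ for $i\ge0$ and $\beta_i=g_i(x)$ for $i\ge1$. This change of coordinates is affine and volume-preserving in each block. The optimality conditions give $\sum_i\gamma_i^*u_i=H(x-x_{\rm opt})$. Therefore, on $G$,
$$\|u_i\|\le2\kappa,\qquad|\beta_i|\le\kappa\varepsilon,\qquad\Big\|\sum_{i=0}^m\gamma_i^*u_i\Big\|\le\kappa\varepsilon. \tag{A.1}$$
In particular, $\|u_i\|\le3\kappa$ on all of $\Theta_0$.

Call $\theta\in R\cap G$ *typical* if, for each $i\in I$, redrawing block $i$ uniformly in $S_i$ gives a point of $G$ with probability at least $\delta$. By Fubini's theorem, the other points of $R\cap G$ have volume at most $k\delta|R|$. It remains to bound the volume of the set $\mathcal T$ of typical points, which we may assume nonempty.

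*Step 1: the sets $S_i$ are thin in common directions.* Fix $j\notin I$. Let $T(\theta)$ be the orthogonal complement of the $m$ vectors $u_i$, $i\ne j$. Its dimension is at least $d$. For $\theta\in\mathcal T$ and a unit vector $v\in T(\theta)$, (A.1) gives
$$|u_j^\top v|\le\kappa^2\varepsilon. \tag{A.2}$$
Suppose that $\theta'\in G$ differs from $\theta$ only in a block $i\in I$. Then (A.1) at $\theta'$ and (A.2) give
$$|u_i'^\top v|\le\kappa(\kappa\varepsilon+\kappa^3\varepsilon)\le2\kappa^4\varepsilon.$$
So a slab of width $4\kappa^4\varepsilon$ contains at least a fraction $\delta$ of $S_i$. By Fact B1, the width of $S_i$ in this direction is at most $4(n+1)\kappa^4\varepsilon/\delta\le\rho$. Since $u_i^\top v=0$, we get $|u_i'^\top v|\le\rho$ throughout $S_i$.

Let $\Lambda\subset\mathbb R^n$ be the closed convex hull of the centered ball of radius $\rho$ and of all vectors $\pm u_i'$ arising from the sets $S_i$, $i\in I$. This symmetric convex body does not depend on $\theta$ and lies in the centered ball of radius $3\kappa$. Every $\theta\in\mathcal T$ satisfies
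$$|z^\top v|\le\rho\|v\|\qquad\text{for all }z\in\Lambda,\ v\in T(\theta). \tag{A.3}$$
Consequently,
$$|\Lambda|\le(2\rho)^d(6\kappa)^m. \tag{A.4}$$

*Step 2: few subspaces satisfy (A.3).* Fix linearly independent vectors $(u_i)_{i\in I}$; dependent ones form a null set. Let $E$ be their orthogonal complement, of dimension $n-k$, and let $B_E$ be its unit ball. The orthogonal projection $\Lambda_E$ of $\Lambda$ on $E$ satisfies $|\Lambda_E|\ge|\Lambda|/(6\kappa)^k$.

Draw the $m-k$ vectors $u_i$, $i\notin I\cup\{j\}$, independently and uniformly from the centered ball of radius $3\kappa$. By rotation invariance, $T$ is a uniformly distributed $d$-dimensional subspace of $E$. It therefore has the law of the span of $d$ independent uniform points of $B_E$.

If that span satisfies (A.3), each of the $d$ points lies in $\rho\Lambda_E^\circ$, where the polar is taken in $E$. By Fact B2, one point does so with probability at most
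$$\frac{\rho^{n-k}|\Lambda_E^\circ|}{|B_E|}\le\frac{\rho^{n-k}|B_E|}{|\Lambda_E|}\le6(6\kappa)^k\frac{\rho^{n-k}}{|\Lambda|}.$$
Hence the choices of these $m-k$ vectors that satisfy (A.3) have volume $\lesssim\min\{1,\rho^{n-k}/|\Lambda|\}^d$.

*Step 3: integration.* We integrate over the coordinates in the following order.

- By (A.1), the $\beta_i$ contribute at most $(2\kappa\varepsilon)^m$.
- By (A.2), $u_j$ contributes at most $(2\kappa^2\varepsilon)^d(6\kappa)^m$, given the other $u_i$.
- Step 2 bounds the contribution of the $u_i$ with $i\notin I\cup\{j\}$.
- Each $u_i$ with $i\in I$ lies in $\Lambda$.

This gives
$$|\mathcal T|\lesssim\varepsilon^n\,|\Lambda|^k\min\{1,\rho^{n-k}/|\Lambda|\}^d.$$
If $k\le d$, use $\min\{1,y\}^d\le y^k$ to obtain $|\mathcal T|\lesssim\varepsilon^n\rho^{k(n-k)}$. If $k>d$, use (A.4) to obtain
$$|\mathcal T|\lesssim\varepsilon^n|\Lambda|^{k-d}\rho^{(n-k)d}\lesssim\varepsilon^n\rho^{(k-d)d+(n-k)d}=\varepsilon^n\rho^{md}.$$
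In both cases $|\mathcal T|\lesssim\varepsilon^n\rho^{D_k-n}\lesssim(\varepsilon/\delta)^{D_k}$. ∎

We now prove the theorem. Fix the seed and a word $\varsigma\in\{1,\dots,K\}^t$. They determine $X_t$ and a set $Q$ of at most $N=\lambda t$ candidates.

For $i\in I$, the order of the values of $g_i$ on $Q$, and their signs if $i\ge1$, are determined by the position of $\theta_i$ relative to at most $N^2$ hyperplanes. By Fact B3, these cut the $i$th ball, up to a null set, into at most $(N^2+1)^{n+1}$ open convex cells.

Suppose that $\theta$ produces $\varsigma$. Let $\theta'$ have its blocks in $I$ in the same cells as $\theta$, and its other blocks equal to those of $\theta$. For each $i\in I$, piecewise linear interpolation gives a strictly increasing map that carries the values of $g_i$ on $Q$ under $\theta$ to those under $\theta'$. For $i\ge1$, it can be chosen to fix $0$. By ordinality and (L), $\theta'$ also produces $\varsigma$.

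Thus, up to a null set, the parameters producing $\varsigma$ form a disjoint union of at most $(2N)^{2p}$ sets $R$ as in Lemma 1. Sets belonging to different words are disjoint. Sum Lemma 1 over all these sets with $x=X_t$, divide by $|\Theta_0|$, and average over the seed. For $\theta$ uniform in $\Theta_0$, and a larger absolute constant $C$, we obtain
$$\Pr(\|X_t-x_{\rm opt}\|\le\varepsilon)\le m\delta+K^t(\kappa\lambda t)^{Cp}(\varepsilon/\delta)^{D_k}. \tag{A.5}$$

For (i), take $\delta=t^{-2}$ and $\varepsilon=K^{-t/D_k}e^{-\sqrt t}$. The right-hand side of (A.5) is then summable in $t$. The Borel–Cantelli lemma and Fubini's theorem prove (i) on each box, hence on $\Theta$.

For (ii), let $A$ have rows $a_1^\top,\dots,a_m^\top$, and let $\mathbf 1$ be the vector of ones. On the stated product of balls, the singular values of $A$ lie in $[0.99,1.01]$. Both $\|b\|$ and $\|a_0+A^\top\mathbf1\|$ are at most $0.01$. Solving the optimality conditions with all constraints active gives
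$$(\gamma_i^*)_{i\ge1}-\mathbf1=(AA^\top)^{-1}\big(b-A(a_0+A^\top\mathbf1)\big),$$
which has norm less than $0.03$. The product is therefore a $\kappa$-box with $\kappa=100n$. Apply (A.5) with $\delta=1/(4m)$ and take logarithms, using $D_k\le p\le3mn$. ∎

### A.3. A Quantized Newton Method

A *measuring procedure* takes a point $z\in\mathbb R^D$, a number $\eta>0$, a range $r$ and an accuracy $r'\in(0,r)$. It runs some iterations and returns a vector in $\mathbb R^D$ computed from their messages.

The procedure is *adapted* to a problem if there are a point $z^*$, whose first $n$ coordinates are $x_{\rm opt}$, and a $C^2$ map $\Psi(z,\eta)\in\mathbb R^D$ near $(z^*,0)$, such that:

- $\Psi(z^*,0)=0$, and $J=\partial_z\Psi(z^*,0)$ is invertible;
- for $(z,\eta,r)$ close enough to $(z^*,0,0)$, if $\|\Psi(z,\eta)\|_\infty\le r$, then the output is within $r'$ of $\Psi(z,\eta)$ in the maximum norm.

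**Lemma 2.** *Consider a countable family of measuring procedures, each always taking at most $c\ln(r/r')+c'$ iterations. Suppose that every regular problem has an adapted procedure in the family. Then one deterministic algorithm satisfies $\|X_t-x_{\rm opt}\|\le e^{-t/c+O(\sqrt t)}$ on every regular problem. It uses only these procedures, feasibility tests of single constraints, and comparisons of two values of $f$.*

*Proof.* A background search finds, for $j=1,2,\dots$, a best feasible point $y_j$ of the grid $(\mathbb Z/j)^n\cap[-j,j]^n$. It sets $y_j=0$ if there is none. This requires only the permitted tests and comparisons.

By A1, for large $j$ some feasible grid point is within $O(1/j)$ of $x_{\rm opt}$. Hence $f(y_j)\le f(x_{\rm opt})+O(1/j)$, and $y_j\to x_{\rm opt}$ by A3. Under A1 and A2, $f(x)-f(x_{\rm opt})$ is at least a positive multiple of $\|x-x_{\rm opt}\|^2$ for nearby feasible $x$ [18, proof of Theorem 12.6]. Thus
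$$\sup_j\sqrt j\,\|y_j-x_{\rm opt}\|<\infty. \tag{A.6}$$

From now on we use the maximum norm. Put $r_q=e^{-q^2}$. A *trial* consists of a procedure, a power of two $R\ge16$, and a point $z_R\in\mathbb Q^D$. Enumerate the trials and run them in order, moving to the next one only when the current one aborts.

Let $x_q$ denote the first $n$ coordinates of $z_q$. Stage $q=R,R+1,\dots$ of a trial reports $x_q$ as its estimate and performs the following steps, with $\eta=r_q^2$.

1. If $q$ is a power of two, put $\nu=e^{-5q}$. Measure at each $z_q+\nu e_l$ with range $R\nu$ and accuracy $\nu^2$. The outputs divided by $\nu$ become the columns of $\hat J$. Abort if $\hat J$ is singular.
2. Measure at $z_q$ with range $Rr_q$ and accuracy $r_{q+1}/R$, obtaining $\psi$. Set $z_{q+1}=z_q-\hat J^{-1}\psi$.
3. Advance the background search by one iteration.
4. Abort if $\|z_{q+1}-z_q\|>2r_q$. Also abort if $\|x_{q+1}-y_j\|>r_{q+1}+R/\sqrt j$ for the last completed grid $j$, if there is one.

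*Some trial never aborts.* Take an adapted procedure, a large $R$, and $z_R$ within $r_R$ of $z^*$. We show by induction that $\|z_q-z^*\|\le r_q$. The implied constants in this argument do not depend on $R$ or $q$.

Since $r_q\le\nu^2$, Taylor's formula gives
$$\Psi(z_q+\nu e_l,\eta)=\nu Je_l+O(\nu^2),\qquad\Psi(z_q,\eta)=J(z_q-z^*)+O(r_q^2).$$
For large $R$, the ranges contain these values, and they are small because $R\le q$. So all measurements are accurate. The matrix $\hat J$ was last computed at a stage greater than $q/2$, so $\hat J=J+O(e^{-5q/2})$ is invertible with bounded inverse. It follows that
$$\|z_{q+1}-z^*\|=O\big(e^{-5q/2}r_q+r_q^2+r_{q+1}/R\big).$$
As $r_{q+1}=e^{-2q-1}r_q$, this is at most $r_{q+1}$ for large $R$. If $R$ also exceeds the supremum in (A.6), step 4 never aborts.

*Every trial that never aborts has the claimed rate.* The first test in step 4 shows that $z_q$ converges and stays within $4r_q$ of its limit. The background search completes infinitely many grids, so the second test forces $x_q\to x_{\rm opt}$. Hence $\|x_q-x_{\rm opt}\|\le4e^{-q^2}$.

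Step 2 costs at most $2cq+O(1)$ iterations. All executions of steps 1 and 3 up to stage $q$ cost $O(q)$ in total. The earlier trials take finitely many iterations. Stage $q$ therefore ends by iteration $cq^2+O(q)$, which proves the lemma. ∎

### A.4. Proof of Theorem 2

If $k<\min(m,d)$, put $I'=I$. Otherwise put $I'=\{1,\dots,m\}$. Let $k'$ be the size of $I'$, so that $D_k=n+k'(n-k')$. Fix $j\notin I'$. We construct procedures for Lemma 2 with $D=D_k$ and $c=D_k/\ln K$.

*Unknowns.* All $\gamma_i^*$ are nonzero, so any $m$ of the $m+1$ gradients at $x_{\rm opt}$ are independent. Order the coordinates so that the first $k'$ coordinates of the gradients indexed by $I'$ form an invertible matrix. The unknown is $z=(x,B)$ with $B\in\mathbb R^{k'\times(n-k')}$. Put
$$V(B)=\begin{pmatrix}B\\ \mathrm{Id}_{n-k'}\end{pmatrix}.$$
There is a unique $B^*$ such that the columns of $V(B^*)$ span the orthogonal complement of those $k'$ gradients. Let $z^*=(x_{\rm opt},B^*)$. Choose rational vectors $w_0,\dots,w_m$ with $\nabla g_i(x_{\rm opt})^\top w_i>0$.

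*Equations.* Define
$$\Delta_i(x,v,\eta)=\int_0^1\nabla g_i(x+s\eta v)^\top v\,ds.$$
This function is $C^2$ for $x$ near $x_{\rm opt}$, bounded $v$ and small $\eta$. For $\eta\ne0$ it equals $(g_i(x+\eta v)-g_i(x))/\eta$.

Let $\chi_i(z,\eta)\in\mathbb R^{n-k'}$ have the entries $\Delta_i(x,v,\eta)/\Delta_i(x,w_i,\eta)$, where $v$ runs over the columns of $V(B)$. Let $M$ have the columns $\chi_i$ with $i\notin I'\cup\{j\}$. At $(z^*,0)$, the matrix $M$ has full column rank $m-k'$, and $\chi_j$ lies in its range. Choose a rational matrix $Z$ with $d$ columns such that $[M\ Z]$ is invertible there. When $k'=m$, take $Z=\mathrm{Id}$.

The components of $\Psi(z,\eta)$ are the following.

- **(E1)** For $1\le i\le m$, the root $\tau$ near $0$ of $g_i(x-\tau w_i)=0$.
- **(E2)** For $i\in I'$ and each column $v$ of $V(B)$, the root $\tau$ near $0$ of $\Delta_i(x,v-\tau w_i,\eta)=0$.
- **(E3)** If $k'<m$, the last $d$ entries of $[M\ Z]^{-1}\chi_j$. If $k'=m$, the $d$ roots defined as in (E2) for $i=j$.

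There are $m+k'(n-k')+d=D_k$ components. They are $C^2$ by the implicit function theorem, and they vanish at $(z^*,0)$. At $\eta=0$, the roots in (E2) are the entries of $\chi_i$. The first formula in (E3) is therefore valid at $\eta=0$ in both cases.

*The Jacobian is invertible.* Put $\eta=0$, and let $(\dot x,\dot B)$ be in the kernel of $\partial_z\Psi(z^*,0)$. Dots denote derivatives at $z^*$ in this direction.

By (E1), $\dot x$ is in the tangent space. It is thus orthogonal to all $m+1$ gradients and lies in the range of $V(B^*)$. By (E2), $V(B)^\top\nabla g_i(x)$ has zero derivative for $i\in I'$.

Let $\Psi_3$ denote the components (E3). By definition, $\chi_j-M\alpha(z)=Z\Psi_3$ for a differentiable vector $\alpha(z)$. Multiplying by $\gamma_j^*\,\nabla g_j(x)^\top w_j$ shows that
$$\sum_{i\notin I'}\gamma_i(z)\,V(B)^\top\nabla g_i(x)$$
has zero value and zero derivative, for some differentiable coefficients with $\gamma_j(z)=\gamma_j^*$. Since $M$ has full column rank, $\gamma_i(z^*)=\gamma_i^*$ for all $i\notin I'$.

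Add the terms with $i\in I'$, using the constant coefficients $\gamma_i^*$. Because $\sum_i\gamma_i^*\nabla g_i(x_{\rm opt})=0$, differentiating the full sum gives
$$V(B^*)^\top\Big(L\dot x+\sum_i\dot\gamma_i\nabla g_i(x_{\rm opt})\Big)=0.$$
The vector in parentheses is therefore orthogonal to $\dot x$. Hence $\dot x^\top L\dot x=0$, and $\dot x=0$ by A2. Now (E2) says that $\dot B^\top$ annihilates the first $k'$ coordinates of each gradient indexed by $I'$. Thus $\dot B=0$.

*Measurement.* Each component is located by repeatedly dividing an interval, initially $[-r,r]$, into $K$ equal parts.

For a component defined as a root, the defining function is strictly decreasing in $\tau$ near $0$. Its signs at the $K-1$ division points identify a part containing the root. In (E1), these are signs of constraint values. For the other roots, they are comparisons of $g_i(x+\eta(v-\tau w_i))$ with $g_i(x)$. One iteration with $K$ candidates suffices, and the message encodes the number of nonnegative signs.

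For (E3) with $k'<m$, a bounded number of preliminary iterations evaluates $x$ and the points $x+\eta v$ and $x+\eta w_i$. The rule computes (E3) from ratios of differences of the functions outside $I'$, and then reports the correct part at each division. It sends a default message if the value is undefined or out of range.

A measurement thus takes at most $D_k\log_K(r/r')+O(1)$ iterations. The procedure is specified by the coordinate order and the rational data $w_i,Z$. There are countably many such choices, and we have shown that one is adapted to any given regular problem. Lemma 2 gives the rate.

On every problem, the functions indexed by $I$ enter only through comparisons and constraint signs. The other functions enter also through ratios of differences. The algorithm therefore has the stated invariances. ∎

### A.5. Proof of Proposition 2

*(a)* Take $z=(x,\gamma)\in\mathbb R^{n+m}$, and let $z^*$ consist of $x_{\rm opt}$ and its multipliers. Choose a rational basis $v_1,\dots,v_n$ with $\nabla g_1(x_{\rm opt})^\top v_l>0$ for all $l$. Use (E1) together with the $n$ components
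$$\frac{h(x+\eta v_l,\gamma,\omega)-h(x,\gamma,\omega)}{g_1(x+\eta v_l)-g_1(x)},$$
which extend to $C^2$ functions at $\eta=0$ and vanish at $(z^*,0)$. Near $(z^*,0)$ and for $\eta>0$, such a component is at least $\tau$ exactly when
$$h(x+\eta v_l,\gamma-\tau e_1,\omega)\ge h(x,\gamma-\tau e_1,\omega).$$
It can thus be bisected with one AL comparison per iteration.

A kernel vector of the Jacobian has $\dot x$ in the tangent space, and then satisfies $L\dot x+\sum_{i\ge1}\dot\gamma_i\nabla g_i(x_{\rm opt})=0$. A2 gives $\dot x=0$, and A1 gives $\dot\gamma=0$. Lemma 2 applies with $c=(n+m)/\ln2$.

*(b)* Use the unknowns of Appendix A.4 with $I'=\{1,\dots,m\}$. Choose a rational $n\times m$ matrix $W$ such that $g'(x_{\rm opt})W$ is close to the identity, where $g'$ is the Jacobian of $g$. Replace (E1) and (E2) by the vector roots $\tau\in\mathbb R^m$ near $0$ of
$$g(x-W\tau)=0\qquad\text{and}\qquad\big(\Delta_i(x,v-W\tau,\eta)\big)_{1\le i\le m}=0,$$
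where $v$ runs over the $d$ columns of $V(B)$. This recombines the rows of the Jacobian invertibly.

Suppose that such a root $\tau^*$ lies in a small cube with center $\tau$ and half-side $r$. One message with $2^m$ outcomes tells which of the $m$ left-hand sides are nonnegative at $\tau$. It needs two candidates, and uses only signs and comparisons.

The vector of left-hand sides equals $A(\tau^*-\tau)$, where $A$ is an average of matrices $g'W$ at nearby points. We may assume that in each row of $A$, the absolute off-diagonal entries sum to at most a quarter of the positive diagonal entry. A nonnegative $i$th entry then implies $\tau_i^*-\tau_i\ge-r/4$, and a negative one implies $\tau_i^*-\tau_i\le r/4$. The half-side shrinks to $5r/8$.

The $d$ components (E3) are bisected as before. Lemma 2 applies with
$$c=\frac{d+1}{\ln(8/5)}+\frac d{\ln2}\le4(d+1).\qquad∎$$

### A.6. Proof of Theorem 3

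Work in an axis-parallel cube of side at most $1$ inside a $\kappa$-box. Countably many such cubes cover $\Theta$. Let $t\ge2$. Implied constants may depend on the box, the cube and the algorithm, but not on $t$, $\varepsilon$ or the seed.

Fix the seed and a word of $t$ messages. Each combination tested by the rule is then an affine function of $\theta$ involving at most $s$ blocks. By Fact B3, the parameters producing the word form, up to a null set, a disjoint union of $t^{O(1)}$ polytopes. Each polytope $P$ is defined by $t^{O(1)}$ inequalities, including those of the cube, and each inequality involves at most $s$ blocks.

Define $G$ as in Lemma 1 with $x=X_t$, and put $\delta=t^{-2}$. We claim that
$$|P\cap G|>(m+2)\delta|P|\quad\Longrightarrow\quad|P|\le t^{O(1)}\varepsilon^{D_m/s}. \tag{A.7}$$

Let $z$, $F$ and $\mathcal E$ be as in Fact B4, and let $F_{ii}$ be the diagonal blocks of $F$. We first show that
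$$(\det F)^s\ge\prod_{i=0}^m\det F_{ii}. \tag{A.8}$$
The inequalities of the cube contribute a diagonal matrix with diagonal entries at least $1$, which satisfies (A.8). Add the remaining terms $vv^\top$ one at a time. Each multiplies $\det F$ by $1+v^\top F^{-1}v$. It changes at most $s$ of the determinants $\det F_{ii}$, by the factors $1+v_i^\top F_{ii}^{-1}v_i$. These factors are no larger than the first one, as we see by restricting $w$ to block $i$ in
$$v^\top F^{-1}v=\max_w\,(2v^\top w-w^\top Fw).$$
This proves (A.8).

Now assume the hypothesis of (A.7). The set $P'=z+(1-\delta/p)(P-z)$ has volume at least $(1-\delta)|P|$. By Fubini's theorem, there is therefore $\theta\in P'\cap G$ such that, for each $i$, the set $G$ fills at least a fraction $\delta$ of the section of $P$ through $\theta$ along block $i$.

By (A.1), the corresponding section of $G$ has volume $O(\varepsilon^{d_i})$, where $d_0=d$ and $d_i=d+1$ for $i\ge1$. By convexity, $\theta+(\delta/p)\mathcal E\subset P$. Comparing the volumes of the sections gives
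$$(\det F_{ii})^{-1/2}\le t^{O(1)}\varepsilon^{d_i}.$$
Fact B4 gives $|P|\le t^{O(1)}(\det F)^{-1/2}$. Since $\sum_id_i=n+md=D_m$, inequality (A.8) yields (A.7).

Summing over all words and polytopes, we obtain, for $\theta$ uniform in the cube,
$$\Pr(\|X_t-x_{\rm opt}\|\le\varepsilon)\le(m+2)t^{-2}+K^tt^{O(1)}\varepsilon^{D_m/s}.$$
Take $\varepsilon=K^{-st/D_m}e^{-\sqrt t}$, and conclude by the Borel–Cantelli lemma and Fubini's theorem. ∎

## Appendix B. Facts from Convex Geometry

**B1.** Let a convex body in $\mathbb R^q$ have width $W$ in some direction. A slab of width $w$ orthogonal to that direction contains at most a fraction $qw/W$ of its volume. Indeed, let $A$ be the largest volume of a section parallel to the slab. The slab contains volume at most $wA$, while the body contains two cones over that section of total volume $WA/q$.

**B2** (Blaschke–Santaló inequality [20])**.** Let $\Lambda=-\Lambda$ be a convex body in a Euclidean space with unit ball $B$. Its polar $\Lambda^\circ=\{v:z^\top v\le1\text{ for all }z\in\Lambda\}$ satisfies $|\Lambda|\,|\Lambda^\circ|\le|B|^2$. Moreover, $|B|<6$ in every dimension.

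**B3.** The complement of $N$ hyperplanes in $\mathbb R^q$ has at most $\sum_{j\le q}\binom Nj\le(N+1)^q$ components, all convex.

**B4** (Analytic center [6, Section 8.5.3])**.** Let $P=\{y:a_l^\top y\le b_l,\ 1\le l\le N\}$ be bounded with nonempty interior, and let $z$ maximize $\sum_l\ln(b_l-a_l^\top y)$. Put
$$F=\sum_l\frac{a_la_l^\top}{(b_l-a_l^\top z)^2},\qquad\mathcal E=\{w:w^\top Fw\le1\}.$$
Then $z+\mathcal E\subset P\subset z+N\mathcal E$.
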